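# Rapid Mixing of Bayesian Inference for Crowdsourcing from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian incentive mechanisms pay crowd workers according to samples from a collapsed Gibbs sampler, and their analyses assume that these samples follow the posterior. We prove that the random-scan sampler for the one-coin Dawid–Skene model, started from uniformly random labels, reaches the posterior in total variation up to a global label flip. For $M$ tasks and $N$ workers with total signal $\nu$, it needs $O((1+1/\nu)\log M)$ sweeps, provided that no participant dominates the signal and $M\gtrsim N(\nu+1/\nu)^2\log^{12}M$. Workers may lie or guess, and the true labels need not be recoverable. For weak crowds the number of sweeps is optimal, and the number of tasks is within logarithmic factors of what any method needs to learn the workers' accuracies. The sampler picks the global flip by an asymptotically fair coin, which removes the incentive to work, and one orientation step restores that incentive.

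## 1. Introduction

### 1.1. Motivation

The manuscript *Incentivizing High Quality Crowdsourcing Information using Bayesian Inference and Reinforcement Learning* (Anonymous), which we call the source paper, pays each worker for an accuracy estimated by Gibbs sampling. The same mechanism appears in Hu *et al.* (2018). Two gaps separate its analysis from its use:

- The analysis concerns exact posterior samples, while the mechanism runs a Markov chain for a limited time. The chain starts at a saddle between two modes, and the number of parameters grows with the crowd. Nothing is proved about its output.

- The analysis requires so much signal that almost every true label is recovered. Yet the source paper's reason for using Bayesian inference is its behavior on low-quality labels, where the posterior stays diffuse.

### 1.2. Contribution

This paper makes two contributions:

- We prove that the collapsed sampler mixes from a random start, modulo the label flip. At any fixed positive signal, however weak, the running time is nearly linear in the size of the input, and the number of tasks need only be nearly linear in the number of workers. No preliminary estimator or tempering is used. We also give lower bounds on the time and on the number of tasks.

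- We determine the incentives of the mechanism as it is actually computed. Without orientation, expected pay is asymptotically independent of effort, even after a polynomially long run. With orientation, truthful high effort is an asymptotic equilibrium already for crowds of constant size, and the requester's estimate of label accuracy is consistent even for weak crowds.

## 2. Related Work

*Crowdsourcing.* The model is due to Dawid and Skene (1979), and the effort model follows Dasgupta and Ghosh (2013). Existing computational guarantees, such as that of Zhang *et al.* (2016), concern point estimates. Treating the class prior as an extra worker is a convention from the source paper.

*Sampling mixture posteriors.* Collapsed Gibbs samplers can be exponentially slow (Tosh and Dasgupta, 2014), and label switching is a classical obstacle (Stephens, 2000). Three positive results are closest to ours:

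- Mou *et al.* (2019) prove polynomial mixing of a modified random walk for a tempered posterior of two Gaussians. Their sample size is at least quadratic in the dimension.
- Kumar *et al.* (2026) sample posteriors of Gaussian mixtures with many components. They use a preliminary estimator and a sample size cubic in the dimension.
- Jonasson (2026) obtains sharp mixing times for mean-field chains, including some mixture samplers, in fixed dimension.

These settings are not special cases of ours. We know of no published result that gives nearly linear-time mixing of the standard collapsed sampler for a mixture, from a random start and at nearly linear sample size.

*Techniques.* Our gradient estimate is a discrete version of the method of Bakry and Émery (1985). Spectral conditions for Glauber dynamics appear in Eldan *et al.* (2022). Mixing within one phase is studied by Levin *et al.* (2010) and Paliy and Sohn (2026). The division into escape, growth and contraction resembles the analysis of randomly initialized Gaussian EM by Wu and Zhou (2021). Our posterior concentration argument uses the testing method of Ghosal *et al.* (2000).

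## 3. Problem Formulation

There are $M$ tasks with independent true labels $z_j^*\in\{\pm1\}$, where $P(z_j^*=1)=p_0$. Worker $i\in\{1,\dots,N\}$ reports $x_{ij}\in\{\pm1\}$ on task $j$. The report is correct with probability $p_i$, independently of everything else.

In the effort model, worker $i$ works with probability $e_i$ and reports truthfully with probability $\tau_i$. Work yields accuracy $p_H>1/2$ and shirking yields a coin flip. Hence

$$p_i-\tfrac12=(2\tau_i-1)\,e_i\,(p_H-\tfrac12).\tag{1}$$

Our mixing result allows general $p_i$ and does not use Equation 1.

We add a participant $0$ who always reports $x_{0j}=1$ and is therefore correct with probability $p_0$. Let $n=N+1$, and let $X$ be the $n\times M$ matrix with columns $x_j$. Define

$$a_i=2p_i-1,\qquad \nu=\|a\|^2>0,\qquad \lambda=\frac{\nu}{1+\nu},\qquad r=\frac{\sqrt\nu}{1+\nu},\qquad L=\log M.$$

Unmarked norms are Euclidean norms or operator norms. The requester places independent priors $\mathrm{Beta}(\alpha_{i1},\alpha_{i2})$ on $p_0,\dots,p_N$. For a fixed $\gamma\in(0,1)$ and a small constant $c_0=c_0(\gamma)$, we assume:

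- **(A1)** $\|a\|_\infty\le1-\gamma$, and all prior parameters lie in $[\gamma,1/\gamma]$.
- **(A2)** No participant dominates: $\|a\|_\infty^2\le c_0\nu$.
- **(A3)** $M\ge n\,r^{-4}L^{12}$. Note that $r^{-2}=\nu+2+1/\nu$.

The signs of the $a_i$ are arbitrary, and many of them may vanish. Condition (A2) is automatic when $\nu\ge1/c_0$. Both $N$ and $a$ may vary with $M$. Every $o(1)$ refers to $M\to\infty$ and is uniform over instances that satisfy (A1)–(A3).

## 4. Incentive Mechanism for Crowdsourcing

The mechanism samples label vectors, optionally orients them, and converts them into payments. Its analysis faces three obstacles.

Firstly, at bounded $\nu$, the absolute influences of the other tasks on one task add up to order $\sqrt N$. Dobrushin's condition therefore fails, and we must use cancellation between influences. Secondly, the useful direction carries only a $1/\sqrt N$ fraction of the initial fluctuation, so a worst-case bound on the nonlinear drift overwhelms it. Lastly, the two classes overlap, so we cannot argue that most sampled labels are correct.

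### 4.1. Payment Rule

Worker $i$ receives $\mathsf s\,(\tilde p_i-\tfrac12)+\mathsf b$ per task. Here $\tilde p_i$ is the estimated accuracy, $\mathsf s>0$ is a fixed scale and $\mathsf b$ is a base payment. The worker's utility per task is the expected payment minus $\mathsf c\,e_i$, where $\mathsf c>0$ is the cost of effort.

### 4.2. Bayesian Inference

For $z\in\{\pm1\}^M$, put $\theta=\theta(z)=Xz/M$ and $\theta^{(j)}=\theta-z_jx_j/M$. Integrating out the accuracies gives the posterior

$$\pi(z)\propto\prod_{i=0}^N \mathrm B\Big(\alpha_{i1}+\tfrac M2(1+\theta_i),\ \alpha_{i2}+\tfrac M2(1-\theta_i)\Big),\tag{2}$$

where $\mathrm B$ is the beta function. Given the other labels, $z_j$ has mean $\tanh h_j^\pi$, where

$$h_j^\pi=\sum_i x_{ij}\Psi_i(\theta_i^{(j)}),\qquad \Psi_i(s)=\operatorname{artanh}\frac{Ms+\alpha_{i1}-\alpha_{i2}}{M-1+\alpha_{i1}+\alpha_{i2}}.\tag{3}$$

**Algorithm 1** Random-scan collapsed Gibbs sampler

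1. Draw $z$ uniformly from $\{\pm1\}^M$.
2. At each ring of a Poisson clock of rate $M$, choose a task $j$ uniformly.
3. Resample $z_j$ with mean $\tanh h_j^\pi$, and update $\theta$.

We write $Z_t$ for the state at time $t$ and set $\theta_t=\theta(Z_t)$. One unit of time is one *sweep* and costs $O(NM)$ operations in expectation.

The requester records the state at finitely many times. The estimate $\tilde p_i$ is the average, over the recorded states, of

$$\frac{\alpha_{i1}+M(1+\theta_i)/2}{\alpha_{i1}+\alpha_{i2}+M}.\tag{4}$$

Put $\tilde a=2\tilde p-1$ and $\tilde m_j=\tanh(x_j\cdot\operatorname{artanh}\tilde a)$, where scalar functions act coordinatewise. The output label for task $j$ is the sign of $\tilde m_j$. Let $\mathrm{Acc}$ be the fraction of correct output labels. As in the source paper, it is estimated by $\widetilde{\mathrm{Acc}}=M^{-1}\sum_j(1+|\tilde m_j|)/2$.

### 4.3. Orientation

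The *oriented* mechanism replaces a recorded state $z$ by $-z$ whenever $\sum_{i\ge1}\theta_i(z)<0$. The *unoriented* mechanism uses the recorded states unchanged. We write $[z]$ for the unordered pair $\{z,-z\}$ and $[\pi]$ for its posterior law.

## 5. Convergence and Game-Theoretic Analysis

We first state the three main results.

**Proposition 1 (Rapid mixing).** *For every $\gamma$ there are $c_0,C_1>0$ with the following property. Assume (A1)–(A3) and put $T=C_1L/\lambda$. With probability $1-o(1)$ over the collected labels, both statements below hold.*

*(a) For every $t\in[2T,M^{10}]$, the law of $[Z_t]$ is within $o(1)$ of $[\pi]$ in total variation.*

*(b) With probability $1-o(1)$ over the sampler, there is a sign $s$ such that $\|\theta_t-sa\|\le r/L^3$ for all $t\in[T,M^{10}]$. Each sign occurs with probability $\frac12+o(1)$.*

By part (a), choosing between $Z_t$ and $-Z_t$ with odds $\pi(Z_t):\pi(-Z_t)$ gives a sample within $o(1)$ of the full posterior. The expected cost is $O(NML/\lambda)$.

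**Proposition 2 (Optimality for weak crowds).**

*(a) Suppose also that $M^{-1/4}\le\nu\le1$. With probability $1-o(1)$ over the labels, the distance in Proposition 1(a) is $1-o(1)$ for every $t\le L/(10\nu)$.*

*(b) Drop (A3). Let $\nu\le1$ and $a_0=0$, and let $a_1,\dots,a_N$ be independent and uniform on $\{\pm\sqrt{\nu/N}\}$. If $N\to\infty$ and $M=o(N/\nu^2)$, then every estimator comes within $\|a\|/2$ of $a$ or $-a$ with probability $o(1)$.*

**Proposition 3 (Incentives).** *Assume (A1)–(A3), and let all recording times lie in $[T,M^{10}]$.*

*(a) In the unoriented mechanism, $\mathbb E\tilde p_i=\frac12+o(1)$ for every worker.*

*(b) In the oriented mechanism, suppose that $\sum_{i\ge1}a_i>\sqrt n\,r/L^3$. Then $\|\tilde a-a\|\le2r/L^3$ with probability $1-o(1)$, and $\widetilde{\mathrm{Acc}}-\mathrm{Acc}=O_P(\sqrt\lambda/L^3)$.*

*(c) Fix $p_0\in(0,1)$, $p_H\in(\frac12,1)$ and $\mathsf s>\mathsf c/(p_H-\frac12)$. There is a constant $N_0$ such that the following holds for $N_0\le N\le M^{1/4}$. In the oriented mechanism, truthful high effort is an $o(1)$-Nash equilibrium in per-task utility among the strategies of Equation 1. In the unoriented mechanism, a worker gains $\mathsf c-o(1)$ per task by abandoning effort.*

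For comparison, the source paper assumes exact posterior samples and requires $N$ to grow at least like $\log M$.

### 5.1. Proof for Proposition 1

Constants $c,C$ depend only on $\gamma$. We will choose small constants $y_0$ and $\eta$, then set $c_0=\eta^2$, and finally choose $C_1$. A constant may depend on $C_1$ only in terms that carry a negative power of $L$. It suffices to argue along an arbitrary sequence of instances with $M\to\infty$.

Put $r_0=r/L^3$, $v=\operatorname{artanh}a$ and $\varepsilon=(1+\nu)n/M$. We often use

$$(1+\nu)r^2=r\sqrt\nu=\lambda,\qquad \sqrt{n/M}\le r^2/L^6,\qquad \varepsilon\le\lambda r^2/L^{12}.\tag{5}$$

We also use three standard results.

- *Bernstein's inequality* (Vershynin, 2018). An average of $M$ independent copies of a variable with subexponential norm at most $\psi$ deviates from its mean by $s\psi$ with probability at most $2e^{-cM\min(s,s^2)}$.
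- *Freedman's inequality* (Freedman, 1975), in continuous time. A martingale started at $0$, with jumps at most $b$ and predictable variation at most $V$, reaches absolute value $s$ with probability at most $2\exp(-s^2/(2V+2bs/3))$.
- *The martingale central limit theorem* (Helland, 1982). If the jumps of martingales started at $0$ vanish uniformly, and their terminal predictable variations tend to $1$ in probability, then their terminal values converge in law to $\mathcal N(0,1)$.

#### Step 1: The collected labels

Let $\mathsf E$ denote expectation over a vector $x$ of independent signs with mean $a$, and let $\mathsf E_0$ denote expectation over uniform signs. Let $\hat{\mathsf E}$ denote the average over the columns of $X$. Since $z_j^*x_j$ has the law of $x$, for even $f$ the quantity $\hat{\mathsf E}f$ is an average of independent copies of $f(x)$. Define

$$\hat\Sigma=XX^\top/M,\qquad \Sigma=\mathsf Exx^\top=I+aa^\top-\operatorname{diag}(a_i^2),$$

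$$\Theta=\{\theta:\|\theta\|_\infty\le1-3\gamma/4,\ \|\theta\|\le2\sqrt\nu\}.$$

**Proposition 4.** *With probability $1-o(1)$, for all $\|w\|_\infty\le2/\gamma$ and $\phi\in\{1,\tanh^2\}$,*

$$\|(\hat{\mathsf E}-\mathsf E)\,\phi(w\cdot x)xx^\top\|\le C\lambda/L^5.\tag{6}$$

*Moreover, for all $\theta\in\Theta$ and $w=\operatorname{artanh}\theta$,*

$$\|(\hat{\mathsf E}-\mathsf E)\,x\tanh(w\cdot x)\|\le C\lambda r/L^5,\tag{7}$$

$$\|(\hat{\mathsf E}-\mathsf E)\operatorname{sech}^4(w\cdot x)xx^\top\|\le Cr^2/L^5\quad\text{if }\|\theta-a\|\le3r_0.\tag{8}$$

*Proof.* Test each quantity against a unit vector $u$. If the resulting variable has subexponential norm at most $\psi$, its average deviates by more than $\psi L\sqrt{n/M}$ with probability at most $2e^{-cnL^2}$.

Take a $1/4$-net of vectors $u$ and an $M^{-5}$-net of the admissible $w$. There are $e^{CnL}$ pairs, and all the functions are $Cn^{3/2}$-Lipschitz in $w$. The uniform deviation is therefore at most $C\psi r^2/L^5$. It remains to bound $\psi$.

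The variable $u\cdot(x-a)$ has subgaussian norm at most $C$. Thus $\psi\le C(1+\nu)$ in Equation 6.

For Equation 7 with $\nu\ge1$, use $\psi\le C\sqrt{1+\nu}$. For $\nu\le1$, apply Equation 6 to the identity

$$x\tanh(w\cdot x)=\int_0^1\big(1-\tanh^2(sw\cdot x)\big)xx^\top w\,ds.\tag{9}$$

For Equation 8 we need $\psi\le C$, which is clear when $\nu\le1$. When $\nu\ge1$, we have $w\cdot a\ge\nu/2$ and $\|w\|\le C\sqrt\nu$. Hence

$$|u\cdot a|\operatorname{sech}(w\cdot x)\le2\nu^{-1/2}\big(1+|w\cdot(x-a)|\big).$$

It follows that $(u\cdot x)\operatorname{sech}(w\cdot x)$ has subgaussian norm at most $C$. □

In Steps 2–6 we fix labels that satisfy Proposition 4. In particular, $\|X\|^2\le CM(1+\nu)$.

#### Step 2: A gradient estimate

Consider any chain on $\{\pm1\}^M$ that resamples each $z_j$ at rate one with a mean $m_j(z)\in(-1,1)$ that does not depend on $z_j$. Write

$$\partial_jf=\tfrac12\big(f|_{z_j=1}-f|_{z_j=-1}\big),\qquad q_j=\tfrac12(1-z_jm_j),\qquad J_{jk}=\partial_km_j.$$

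Thus $q_j$ is the flip rate, and the generator is $\mathcal Lf=\sum_j(m_j-z_j)\partial_jf$. Define

$$\rho(z)=\|J(z)\|-1+\tfrac12\max_k\sum_jJ_{jk}^2/q_j.$$

**Proposition 5.** *Let $f_t=e^{t\mathcal L}f$. Along the chain, the process*

$$\exp\Big(2\int_0^s\rho(Z_{s'})\,ds'\Big)\,\|\nabla f_{t-s}(Z_s)\|^2,\qquad 0\le s\le t,$$

*is a submartingale.*

*Proof.* The discrete product rule gives

$$\partial_k\mathcal Lf=\mathcal L\partial_kf-\partial_kf+\sum_jJ_{jk}\big(\partial_jf-2z_k\partial_j\partial_kf\big).$$

Also, $2g\mathcal Lg=\mathcal L(g^2)-4\sum_jq_j(\partial_jg)^2$ for every $g$. With $U=\|\nabla f_t\|^2$, these identities yield

$$\partial_tU=\mathcal LU-2U+2\nabla f_t^\top J\nabla f_t-4\sum_{j,k}\Big[q_j(\partial_j\partial_kf_t)^2+z_kJ_{jk}\,\partial_kf_t\,\partial_j\partial_kf_t\Big].$$

Completing the square bounds the last term, including its factor $-4$, by $\sum_{j,k}J_{jk}^2(\partial_kf_t)^2/q_j$. Thus $\partial_tU\le\mathcal LU+2\rho U$, and Dynkin's formula finishes the proof. □

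#### Step 3: Symmetric versions of the sampler

For $0<b\le1-\gamma/2$, let $W_b$ equal $\operatorname{artanh}$ on $[-b,b]$ and follow its tangent lines outside. This function is odd, satisfies $1\le W_b'\le(1-b^2)^{-1}$, and has a $C$-Lipschitz derivative.

Let $S_b$ be the chain with

$$m_j=\tanh h_j,\qquad h_j=x_j\cdot W_b(\theta^{(j)}).$$

It commutes with the flip $z\mapsto-z$. Write $S=S_{1-\gamma/2}$. At a state $z$, put

$$w=W_b(\theta),\quad A=\operatorname{diag}W_b'(\theta_i),\quad K=X^\top AX/M,\quad D=\operatorname{diag}\operatorname{sech}^2(w\cdot x_j).$$

**Proposition 6.** *At every state of $S_b$,*

$$\|Xm/M-\hat{\mathsf E}\,x\tanh(w\cdot x)\|\le C\varepsilon\|\theta\|,\tag{10}$$

$$\|J-DK\|\le C\varepsilon,\qquad \rho\le\|DK\|-1+C\varepsilon.\tag{11}$$

*For the chain $S$ and $\theta\in\Theta$, we also have $\sum_j(h_j^\pi-h_j)^2\le C\varepsilon$.*

*Proof.* An odd function $\phi$ with Lipschitz derivative satisfies $|\phi(s-s')-\phi(s)+\phi(s')|\le C|ss'|$. Applying this first to $W_b$ and then to $\tanh$ gives

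$$m_j=\tanh(w\cdot x_j)-z_j\tanh\big(nW_b(1/M)\big)+O\Big(\frac nM|w\cdot x_j|+\frac{\sqrt n}M\|\theta\|\Big).$$

Multiplying by $X/M$ proves Equation 10.

For $j\ne k$ we have $\partial_kh_j=K_{jk}+O(n/M^2)$. Also $\partial_jh_j=0$ and $K_{jj}=O(n/M)$. The matrix $(\partial_kh_j)$ is therefore within $Cn/M$ of $K$ in norm. Since

$$\sum_kK_{jk}^2=x_j^\top A\hat\Sigma Ax_j/M\le C\varepsilon,$$

all row and column sums of the matrix $((\partial_kh_j)^2)$ are at most $C\varepsilon$.

Next, $J_{jk}=\operatorname{sech}^2(h_j)\,\partial_kh_j+O((\partial_kh_j)^2)$. By the row and column bounds, the remainder has norm at most $C\varepsilon$. Together with $|\operatorname{sech}^2h_j-D_{jj}|\le Cn/M$ and $\|K\|\le C(1+\nu)$, this gives $\|J-DK\|\le C\varepsilon$.

Since $|\partial_kh_j|\le1$, we also have $|J_{jk}|\le C(1-m_j^2)|\partial_kh_j|\le Cq_j|\partial_kh_j|$. This gives the bound on $\rho$.

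Finally, $\psi_i=\Psi_i-\operatorname{artanh}$ and its derivative are $O(1/M)$ on $[-1+\gamma/2,1-\gamma/2]$. Therefore $h_j^\pi-h_j=\sum_ix_{ij}\psi_i(\theta_i)+O(n/M^2)$. The last claim follows from the bound on $\|X\|$. □

We record two consequences.

Firstly, start Algorithm 1 and $S$ from the same law, and stop them at time $T$ or on leaving $\Theta$. The relative entropy between their path laws is the expected time integral of $\sum_j[q_j^\pi\log(q_j^\pi/q_j)-q_j^\pi+q_j]$. Since $|\log(q_j^\pi/q_j)|\le2|h_j^\pi-h_j|$, this is at most $CT\varepsilon=o(1)$. Pinsker's inequality gives

$$d_{TV}(\text{stopped path of Algorithm 1},\ \text{stopped path of }S)=o(1).\tag{12}$$

Secondly, each of these chains, with its own update means $m$, satisfies

$$\theta_t=\theta_0+\int_0^t(Xm/M-\theta_s)\,ds+\mathcal M_t.$$

Each coordinate of the martingale $\mathcal M$ has jumps at most $2/M$ and predictable variation at most $4t/M$. By Freedman's inequality, from any start and with probability at least $1-2ne^{-L^2}$,

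$$\sup_{t\le T}\|\mathcal M_t\|\le4L\sqrt{nT/M}\le Cr/L^{9/2}.\tag{13}$$

Define $G(\theta)=\mathsf E\,x\tanh(x\cdot\operatorname{artanh}\theta)$. On the event in Equation 13, Propositions 4 and 6 show that both Algorithm 1 and $S$ satisfy

$$\theta_t=\theta_0+\int_0^t\big(G(\theta_s)-\theta_s\big)\,ds+\mathcal E_t,\qquad \|\mathcal E_t\|\le\varrho:=Cr/L^4.\tag{14}$$

This holds for $t\le T$, up to and including the first exit from $\Theta$.

#### Step 4: Leaving the saddle

Let $1+\mu$ be the top eigenvalue of $\hat\Sigma$, with unit eigenvector $u$ chosen so that $u\cdot a\ge0$. By (A2) and Equation 6, $\hat\Sigma-I-aa^\top$ has norm at most $2\eta^2\nu$ and top eigenvalue at most $C\lambda/L^5$. The Weyl and Davis–Kahan inequalities give

$$\nu/2\le\mu\le2\nu,\qquad \|u-a/\sqrt\nu\|\le C\eta^2.\tag{15}$$

They also place all other eigenvalues of $\hat\Sigma-I$ in $[-\nu,C\lambda/L^5]$.

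Define $\sigma$ and $t_1$ by

$$\sigma^2=\frac{(1+\mu)^2}{\mu M},\qquad \sigma e^{\mu t_1}=\frac r{L^2}.$$

Since $\sigma\asymp1/(r\sqrt M)$, Equation 5 gives $\mu t_1\to\infty$ and $\mu t_1\le L$. In particular, $t_1\le2L/\lambda$.

**Proposition 7.** *From the uniform start, Algorithm 1 satisfies*

$$\sup_{t\le t_1}\|\theta_t\|=O_P(r/L^2),\qquad \theta_{t_1}=\frac r{L^2}\big(\xi u+o_P(1)\big),$$

*where $\xi$ converges in law to $\mathcal N(0,1)$ and the error is measured in norm.*

*Proof.* Take $b=2r/L$. The chains $S$ and $S_b$ agree until the first time $t_{\rm ex}$ at which $\|\theta\|>r/L$. By Equation 12, it suffices to treat $S_b$. For this chain, Equation 11 gives at every state

$$\rho\le\frac{1+\mu}{1-b^2}-1+C\varepsilon\le\mu(1+C/L^2).\tag{16}$$

*The nonlinear drift.* Let $B(z)=Xm/M-\hat\Sigma\theta$ and $H(w)=\hat{\mathsf E}\tanh^2(w\cdot x)xx^\top$. Suppose that $\|\theta\|\le3r/L$. Equation 6 and the subgaussian moment bounds give, for $0\le s\le1$,

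$$\|H(sw)\|\le C(1+\nu)^2\|w\|^2+C\lambda/L^5\le C\nu/L^2.$$

Moreover, $\|\hat\Sigma\|\,\|A-I\|\le C\nu/L^2$ and $\|\hat\Sigma(w-\theta)\|\le C\nu\|\theta\|/L^2$. Equations 9 and 10 now yield

$$\|B\|\le C\nu\|\theta\|/L^2.\tag{17}$$

The discrete gradient of $u\cdot B$ is $M^{-1}(J^\top-X^\top X/M)X^\top u$. Replacing $J^\top$ by $KD$ changes it by at most $C\varepsilon\sqrt{(1+\nu)/M}$, and turns it into

$$M^{-1}X^\top\big[(A-I)\hat\Sigma-AH(w)\big]u.$$

Consequently,

$$\|\nabla(u\cdot B)\|\le\Lambda:=C\nu L^{-2}\sqrt{(1+\nu)/M}.$$

Let $\chi=\chi_0(L^2\|\theta\|^2/r^2)$, where $\chi_0$ is a $1$-Lipschitz function into $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Put $\beta=\chi\,(u\cdot B)$.

Since $\partial_k\|\theta\|^2=2x_k\cdot\theta^{(k)}/M$, we have $\|\nabla\chi\|\le C(L/r)\sqrt{(1+\nu)/M}$ when $\|\theta\|\le3r/L$. Elsewhere, $\beta$ vanishes at $z$ and at all its neighbors. The product rule and Equation 17 therefore give $\|\nabla\beta\|\le C\Lambda$ at every state.

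*Its typical size.* The function $\beta$ is odd, and the law of $Z_t$ is symmetric. Hence $\mathbb E\beta(Z_t)=0$. Write $\beta_s=e^{s\mathcal L}\beta$. Proposition 5 and Equation 16 give $\|\nabla\beta_s\|\le C\Lambda e^{\mu s}$ for $s\le t_1$.

Decompose the variance along the martingale $\beta_{t-s}(Z_s)$, and apply the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ to the uniform start. For $t\le t_1$, this gives

$$\mathbb E\beta(Z_t)^2\le\mathbb E\|\nabla\beta_t(Z_0)\|^2+4\int_0^t\mathbb E\|\nabla\beta_{t-s}(Z_s)\|^2ds\le C\Big(\frac{\nu\sigma e^{\mu t}}{L^2}\Big)^2.\tag{18}$$

This bound contains no factor of $n$, which is what permits a nearly linear number of tasks.

*The linear evolution.* For $t\le\min(t_1,t_{\rm ex})$,

$$e^{-\mu t}u\cdot\theta_t=\xi_t+\int_0^te^{-\mu s}\beta(Z_s)\,ds,\qquad \xi_t=u\cdot\theta_0+\int_0^te^{-\mu s}\,u\cdot d\mathcal M_s.$$

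By Equation 18, $\mathbb E\int_0^{t_1}e^{-\mu s}|\beta(Z_s)|\,ds\le C\sigma/L$.

Regard $\xi_t$ as a martingale that first reveals the coordinates of $Z_0$ one at a time. Its jumps are at most $2\sqrt n/M=o(\sigma)$. Its predictable variation at $t_1$ is

$$\frac{1+\mu}M+\frac2{M^2}\int_0^{t_1}e^{-2\mu s}\sum_j(1-z_jm_j)(u\cdot x_j)^2\,ds.\tag{19}$$

This is at most $2\sigma^2$, so Doob's inequality gives $\sup_{t\le t_1}|\xi_t|=O_P(\sigma)$.

On $u^\perp$, the matrix $\hat\Sigma-I$ has norm at most $\nu$, and its exponential has norm at most $2$ up to time $t_1$. Use variation of constants, and integrate the martingale term by parts. For $t\le\min(t_1,t_{\rm ex})$, Equation 17 bounds the component of $\theta_t$ in $u^\perp$ by

$$2\|\theta_0\|+CL\sup_{s\le t_1}\|\mathcal M_s\|+\frac CL\sup_{s\le t}\|\theta_s\|.$$

The first two terms are $O_P(r/L^{7/2})$, by Equation 13 and $\mathbb E\|\theta_0\|^2=n/M$.

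Adding the two components shows that $\|\theta_t\|=O_P(r/L^2)$ uniformly up to $\min(t_1,t_{\rm ex})$. Hence $t_{\rm ex}>t_1$ with probability $1-o(1)$, and the component in $u^\perp$ is $o_P(r/L^2)$.

Before $t_{\rm ex}$, the Cauchy–Schwarz inequality gives

$$M^{-1}\sum_j|m_j|(u\cdot x_j)^2\le\sqrt{(1+\mu)\|H(w)\|}+C\varepsilon=o(1+\mu).$$

Thus Equation 19 equals $(1+o_P(1))\sigma^2$, and the central limit theorem applies to $\xi=\xi_{t_1}/\sigma$. □

#### Step 5: Reaching a mode

For $\theta\in\Theta$ and $w=\operatorname{artanh}\theta$, put

$$g(\theta)=\mathsf Ee^{-w\cdot x}=\prod_i\frac{1-a_i\theta_i}{\sqrt{1-\theta_i^2}},\qquad \omega=\max(\|a\|_\infty^2,\|\theta\|_\infty^2).$$

**Proposition 8.** *For $\theta\in\Theta$,*

$$\|G(\theta)-a\|\le g(\theta)\,e^{C\omega}\,\|\theta-a\|.\tag{20}$$

*Moreover, $G(\theta)=Fa+d\,\theta+R$ with scalars $F,d$ and a vector $R$ such that*

$$F\ge1-g,\qquad 0\le1-d\le\min\{1,C(1+\nu)\|\theta\|^2\},\qquad \|R\|\le C\omega g\|\theta\|.\tag{21}$$

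*Proof.* Let $\Phi(w)=\prod_i\cosh w_i$ and $\delta=v-w$. The law of $x$ has density $e^{v\cdot x}/\Phi(v)$ with respect to uniform signs. Therefore $g=\Phi(\delta)/\Phi(v)$. Using $1-\tanh s=e^{-s}\operatorname{sech}s$, we get

$$\Phi(v)\big(a-G(\theta)\big)=\mathsf E_0\big[x\sinh(\delta\cdot x)\operatorname{sech}(w\cdot x)\big]=Q\delta,$$

where

$$Q=\int_0^1\mathsf E_0\big[xx^\top\cosh(s\delta\cdot x)\operatorname{sech}(w\cdot x)\big]\,ds.$$

The matrix $Q$ is positive semidefinite, and dropping the factor $\operatorname{sech}$ only increases it. Hence

$$\|Q\|\le\int_0^1\Phi(s\delta)\big(1+\|\tanh(s\delta)\|^2\big)\,ds\le\int_0^1\frac d{ds}\big[s\,\Phi(s\delta)\big]\,ds=\Phi(\delta).$$

Since $\|\delta\|\le\|\theta-a\|/(1-\omega)$, Equation 20 follows.

Now take $F=\mathsf E\tanh(w\cdot x)$ and $d=\mathsf E\operatorname{sech}^2(w\cdot x)$. Then $1-F\le g$, $d\le2g$ and $1-d\le\mathsf E(w\cdot x)^2$.

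Fix $i$, and let $k(s)=\mathsf E\operatorname{sech}^2(s+\sum_{l\ne i}w_lx_l)$. This function satisfies $|k'|\le2k$ and $|k''|\le4k$. Conditioning on $x_i$ gives

$$G_i=a_iF+\frac{1-a_i^2}2\int_{-w_i}^{w_i}k(s)\,ds,\qquad d=\frac{1+a_i}2k(w_i)+\frac{1-a_i}2k(-w_i).$$

By Taylor's theorem, the integral is $2\theta_ik(0)(1+O(\omega))$, and $d=k(0)(1+O(\omega))$. Also $k(0)\le Cd$. Thus $|R_i|\le C\omega d|\theta_i|$. □

Write $\theta=ya+\theta_\perp$ with $\theta_\perp\perp a$. Define

$$\mathcal C=\{0<y\le1,\ \|\theta_\perp\|\le\eta\min(y\sqrt\nu,1)\},\qquad \mathcal B=\{\|\theta-a\|\le2\eta\sqrt\lambda\}.$$

For $\eta\le\gamma/8$, both sets lie in $\Theta$, and $\omega\le9\eta^2\nu$ on them.

For $0\le y\le1$ we have $g(ya)\le\prod_i\sqrt{1-ya_i^2}\le e^{-\nu y/2}$. On $\Theta$ we have $\|\nabla\log g\|\le C\|\theta-a\|\le C\sqrt\nu$. Thus, for small $\eta$,

$$g\le e^{-\nu y/4}\ \text{ on }\mathcal C,\qquad g\le e^{-\nu/4}\ \text{ on }\mathcal B.\tag{22}$$

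We now follow a path that satisfies Equation 14. Since $G$ is odd, we may assume that $\xi>0$. Proposition 7 and Equation 15 show that, with probability $1-o(1)$, at time $t_1$,

$$r_0\le y\sqrt\nu\le1,\qquad \|\theta_\perp\|\le C\eta^2y\sqrt\nu.$$

The drift of $\theta_\perp$ is $-(1-d)\theta_\perp+R_\perp$, and $1-d\ge0$. Variation of constants, with integration by parts for $\mathcal E$, gives

$$\|\theta_\perp(t)\|\le\|\theta_\perp(t_1)\|+\int_{t_1}^t\|R\|\,ds+C\varrho.\tag{23}$$

**Growth.** The drift of $y$ is $Y=F-(1-d)y+a\cdot R/\nu$. On $\mathcal C$, Equations 21 and 22 give

$$F\ge\tfrac15\min(\nu y,1),\qquad 1-d\le C\min(\nu y,1),\qquad \|R\|\le C\eta^2\nu^{3/2}y\,e^{-\nu y/4}.$$

Fix $y_0=y_0(\gamma)$ small. For small $\eta$, on $\mathcal C\cap\{y\le y_0\}$ we obtain

$$Y\ge c\min(\nu y,1),\qquad \|R\|\le C\eta^2\sqrt\nu\,e^{-\nu y/8}\,Y.$$

Let $\bar y_t=y_{t_1}+\int_{t_1}^tY\,ds$. Up to and including the first exit from this region, $\bar y$ is increasing and $y_t=(1+o(1))\bar y_t$, because $\varrho=o(r_0)$. Changing variables to $\bar y$ gives

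$$\int_{t_1}^t\|R\|\,ds\le C\eta^2\sqrt\nu\int_0^{\bar y_t}e^{-\nu s/16}\,ds\le C\eta^2\min(y_t\sqrt\nu,1).$$

Equation 23 then gives $\|\theta_\perp\|\le C\eta^2\min(y\sqrt\nu,1)$, which is strictly inside the bound that defines $\mathcal C$. So the path remains in $\mathcal C$ until a time $t_2$ at which $y_0\le y\le y_0+o(1)$. The lower bound on $Y$ gives $t_2-t_1\le CL/\lambda$.

**Contraction.** From here on, constants may depend on $y_0$. Let $\mathcal D=(\mathcal C\cap\{y\ge y_0/2\})\cup\mathcal B$. For small $\eta$, Equations 20 and 22 give, on $\mathcal D$,

$$\|G(\theta)-a\|\le(1-c\lambda)\|\theta-a\|.$$

We also have $\|G(\theta)-\theta\|\le C\lambda\|\theta-a\|$ there. For $\nu\ge1$, this follows from the last display. For $\nu\le1$, it holds because $G(a)=a$ and the Jacobian $\mathsf E[\operatorname{sech}^2(w\cdot x)xx^\top]A-I$ of $G(\theta)-\theta$ has norm at most $C\nu$ on $\Theta$.

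Suppose that the path lies in $\mathcal D$ on $[t',t)$. The absolutely continuous function $\zeta_s=\theta_s-a-(\mathcal E_s-\mathcal E_{t'})$ satisfies

$$\tfrac d{ds}\|\zeta_s\|^2\le-c\lambda\|\theta_s-a\|^2+C\lambda\varrho\|\theta_s-a\|\le-c'\lambda\|\zeta_s\|^2+C\lambda\varrho^2.$$

Consequently,

$$\|\theta_t-a\|\le e^{-c\lambda(t-t')}\|\theta_{t'}-a\|+C\varrho.\tag{24}$$

Run the path from $t_2$ until it leaves $\mathcal C\cap\{y\ge y_0/2\}$ or satisfies $\|\theta-a\|\le\eta\sqrt\lambda$. By Equation 24, this takes time at most $C\lambda^{-1}\log(2\sqrt{1+\nu}/\eta)$. We examine the three possible exits.

- At $t_2$ we have $\|\theta-a\|\le(1-3y_0/4)\sqrt\nu$. Equation 24 therefore keeps $y$ above $y_0/2$.
- Throughout this period, $\|R\|\le C\eta^2\nu^{3/2}e^{-\nu y_0/8}$. Equation 23 gives $\|\theta_\perp\|\le C\eta^2\log(1/\eta)\sqrt\lambda\le\eta y_0\sqrt\lambda/4$ for small $\eta$. So the bound on $\theta_\perp$ in $\mathcal C$ is not violated.
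- If $y$ passes $1$, it does so in a jump of $\theta$ of size $2\sqrt n/M$. At that moment $\|\theta-a\|\le\eta\sqrt\lambda$.

The path thus reaches $\|\theta-a\|\le\eta\sqrt\lambda$, and Equation 24 keeps it in $\mathcal B$ afterwards. All stages together take time $O(L/\lambda)$, with a constant independent of $C_1$. For large $C_1$, we conclude that $\|\theta_T-a\|\le C\varrho$.

Equation 24 also gives a **trapping property**, for both Algorithm 1 and $S$. From any state with $\|\theta_0\mp a\|\le2r_0$, with probability at least $1-2ne^{-L^2}$,

$$\sup_{t\le T}\|\theta_t\mp a\|\le\|\theta_0\mp a\|+C\varrho,\qquad \|\theta_T\mp a\|\le C\varrho.\tag{25}$$

Apply this to at most $M^{10}$ consecutive blocks of length $T$. Since $\varrho=o(r_0)$ and the mode is selected by the sign of $\xi$, this proves Proposition 1(b).

#### Step 6: Mixing inside a mode

**Proposition 9.** *Suppose that $\theta(z)$ and $\theta(z')$ are both within $r_0$ of $a$. Then the laws of $S$ at time $T$, started from $z$ and from $z'$, are within $1/M$ in total variation.*

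*Proof.* We first show that $\rho\le-c\lambda$ whenever $\|\theta-a\|\le3r_0$. Put $\hat H=XD^2X^\top/M$ and $\Xi=I+vv^\top$. Then $\|DK\|^2$ is the top eigenvalue of $\hat H\,A\hat\Sigma A$.

We have $\Phi(v)\ge e^{\nu/2}$ and $\operatorname{sech}^3s\le(1+s^2)^{-1}$. For every vector $k$, it follows that

$$\begin{aligned}\mathsf E\operatorname{sech}^4(v\cdot x)(k\cdot x)^2&\le e^{-\nu/2}\,\mathsf E_0\frac{(k\cdot x)^2}{1+(v\cdot x)^2}\\&=e^{-\nu/2}\,\mathsf E_0\min_s\big[((k-sv)\cdot x)^2+s^2\big]\\&\le e^{-\nu/2}\min_s\big[\|k-sv\|^2+s^2\big]=e^{-\nu/2}\,k^\top\Xi^{-1}k.\end{aligned}$$

On the segment from $a$ to $\theta$, the variable $\tanh(w\cdot x)\operatorname{sech}(w\cdot x)$ has $L^2$ norm at most $C\sqrt\nu\,e^{-\nu/8}$. For $\nu\le1$ this follows from $|\tanh s|\le|s|$. For $\nu\ge1$ it follows from $d\le2g$ and Equation 22.

Differentiate along this segment and apply Hölder's inequality. The matrix $\mathsf E\operatorname{sech}^4(w\cdot x)xx^\top$ changes by at most $C(1+\nu)^{3/2}\sqrt\nu\,e^{-\nu/8}r_0\le Cr^2/L^3$. With Equation 8, we obtain

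$$\hat H\preceq e^{-\nu/2}\,\Xi^{-1}+Cr^2L^{-3}I.$$

Next, $\hat\Sigma\preceq(1+C\lambda/L^5)I+aa^\top$. We also have $\|A-I\|\le C\omega$ and $\|Aa-v\|\le C\omega\sqrt\nu$, where $\omega\le\min(1,9\eta^2\nu)$. For small $\eta$, these bounds give

$$A\hat\Sigma A\preceq\big(1+C\omega(1+\nu)+C\lambda/L^5\big)\,\Xi\preceq e^{\nu/4}\,\Xi.$$

Since also $\|A\hat\Sigma A\|\le C(1+\nu)$, we get $\|DK\|^2\le e^{-\nu/4}+C\lambda/L^3$. Equation 11 now gives $\rho\le-c\lambda$.

Let $|f|\le1$, so that $\|\nabla f_t\|^2\le M$ for all $t$. Start within $2r_0$ of $a$, and stop the submartingale of Proposition 5 when the distance exceeds $3r_0$. By Equation 25, for large $C_1$, at the starting state we have

$$\|\nabla f_T\|^2\le M\big(e^{-2c\lambda T}+2ne^{-L^2}\big)\le M^{-4}.$$

For $0\le s\le1$, let $V_s$ be a vector of independent signs with mean $(1-s)z+sz'$. By Hoeffding's inequality, $\theta(V_s)$ is within $2L\sqrt{n/M}\le r_0$ of its mean, except with probability $2ne^{-2L^2}$. That mean is within $r_0$ of $a$. Therefore

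$$|f_T(z')-f_T(z)|=\Big|\int_0^1(z'-z)\cdot\mathbb E\nabla f_T(V_s)\,ds\Big|\le2\sqrt M\big(M^{-2}+2n\sqrt Me^{-2L^2}\big)\le\frac1M.\qquad\square$$

#### Step 7: Identifying the limit

**Proposition 10.** *With probability $1-o(1)$ over the labels, $\pi\big(\min_\pm\|\theta\mp a\|\le r_0\big)=1-o(1)$.*

*Proof.* Let $\vartheta$ denote the parameter vector $2p-1$ under the Bayesian model, and let $\Sigma(\vartheta)$ be its second-moment matrix. For $\Delta=C\lambda/L^5$, the event $\mathcal T=\{\|\hat\Sigma-\Sigma\|\le\Delta\}$ has probability $1-o(1)$.

Call $\vartheta$ *bad* if $\Gamma=\|\Sigma(\vartheta)-\Sigma\|>2\Delta$, and take a unit vector $k$ that attains this norm. Under $\vartheta$, the variable $(k\cdot x)^2$ has subexponential norm at most $C(1+(k\cdot\vartheta)^2)\le C(1+\nu+\Gamma)$. On $\mathcal T$, its empirical mean is at least $\Gamma/2$ from its expectation. Bernstein's inequality gives

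$$P_\vartheta(\mathcal T)\le2e^{-cMr^4/L^{10}}\le2e^{-cnL^2}.$$

The box $\|\vartheta-a\|_\infty\le1/(nM)$ has prior mass at least $e^{-CnL}$. On this box $P_\vartheta(X)\ge cP_a(X)$, as one sees by comparing the $nM$ factors of the complete-data likelihood. Bayes' formula then gives

$$\mathbb E_a\big[1_{\mathcal T}\,P(\vartheta\text{ is bad}\mid X)\big]\le Ce^{CnL-cnL^2}=o(1).$$

Suppose that $\vartheta$ is not bad. By (A2), the participants can be split into three groups $\mathcal I$, each with $\|a_{\mathcal I}\|^2\ge\nu/4$. For any two distinct groups,

$$\|\vartheta_{\mathcal I}\vartheta_{\mathcal I'}^\top-a_{\mathcal I}a_{\mathcal I'}^\top\|\le2\Delta.$$

Comparing norms in these three relations gives $\|\vartheta_{\mathcal I}\|=(1+O(\Delta/\nu))\|a_{\mathcal I}\|$. After normalization, the same relations show that the directions agree within $O(\Delta/\nu)$, up to one common sign. Thus

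$$\min_\pm\|\vartheta\mp a\|\le C\Delta/\sqrt\nu=Cr/L^5.$$

Given $X$ and $z$, the Beta posteriors satisfy $\mathbb E\|\vartheta-\theta(z)\|^2\le Cn/M=o(r_0^2)$. Markov's inequality finishes the proof. □

Call $z$ *good* if $\theta(z)$ is within $r_0$ of $a$ or of $-a$. By Proposition 9 and the flip symmetry of $S$, the laws of $[Z_T]$ under $S$ from any two good states are within $o(1)$. By Equations 12 and 25, the same holds for Algorithm 1.

For $t\in[2T,M^{10}]$, the state $Z_{t-T}$ is good with probability $1-o(1)$, by part (b). So is a sample from $\pi$, by Proposition 10. Run both for a further time $T$. Since $\pi$ is stationary for Algorithm 1, part (a) follows. □

### 5.2. Proof for Proposition 2

For part (a), Proposition 7 gives $\|\theta_t\|\le r/L$ for all $t\le t_1$, with probability $1-o(1)$. Proposition 10 gives $\|\theta\|\ge r/2$ with posterior probability $1-o(1)$. Both events depend only on $[z]$. In the stated range of $\nu$, for large $M$,

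$$t_1\ge\frac1{2\nu}\log\frac{cr^2\sqrt M}{L^2}\ge\frac L{10\nu}.$$

For part (b), the reports on one task have $\chi^2$-divergence

$$\sum_{\mathcal I\ne\emptyset,\ |\mathcal I|\text{ even}}\ \prod_{i\in\mathcal I}a_i^2\le\cosh\nu-1\le\nu^2$$

from uniform signs. The mutual information between $a$ and $X$ is therefore at most $M\nu^2$.

A fixed vector within $\sqrt\nu/2$ of $a$ has the wrong sign in at most $N/4$ coordinates. By Hoeffding's inequality, any fixed guess succeeds with probability at most $2e^{-N/8}$. Fano's inequality bounds the success probability of every estimator by

$$\frac{M\nu^2+\log2}{N/8-\log2}=o(1).\qquad\square$$

### 5.3. Proof for Proposition 3

By Equation 4, $\tilde a$ is within $C\sqrt n/M$ of the average recorded $\theta$. Without orientation, Proposition 1(b) gives $\|\tilde a-sa\|\le2r_0$ with probability $1-o(1)$, where $s$ is asymptotically uniform. Since $|\tilde a_i|\le1$, part (a) follows.

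For part (b), Proposition 1(b) gives $|\sum_{i\ge1}(\theta_i-sa_i)|\le\sqrt n\,r_0$ at every recorded state. Orientation therefore multiplies each recorded state by $s$, and $\|\tilde a-a\|\le2r_0$.

Given $X$ and the sampler's randomness, the true labels are independent with means $m_j^*=\tanh(v\cdot x_j)$. Hence

$$\mathrm{Acc}=\frac1M\sum_j\frac{1+m_j^*\operatorname{sign}\tilde m_j}2+O_P(M^{-1/2}).$$

The average on the right differs from $\widetilde{\mathrm{Acc}}$ by at most

$$\frac1M\sum_j|\tilde m_j-m_j^*|\le\|\hat\Sigma\|^{1/2}\,\|\operatorname{artanh}\tilde a-v\|\le C\sqrt\lambda/L^3.$$

Since $M^{-1/2}\le\sqrt\lambda/L^3$, this proves part (b).

For part (c), choose $\gamma$ to accommodate $p_0$, $p_H$ and the priors. Suppose that all workers except $i$ work and report truthfully. Whatever worker $i$ does,

$$(N-1)(2p_H-1)^2\le\nu\le N+1.$$

For $N_0\le N\le M^{1/4}$ and large $M$, conditions (A1)–(A3) and the hypothesis of part (b) therefore hold uniformly over the strategies of worker $i$.

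With orientation, that worker's utility is

$$\mathsf b+e_i\big[\mathsf s(2\tau_i-1)(p_H-\tfrac12)-\mathsf c\big]+o(1).$$

The main term is maximized only at $e_i=\tau_i=1$. Without orientation, the utility is $\mathsf b-\mathsf c\,e_i+o(1)$. □

## 6. Discussion

The results have the following limits.

- We analyze random scan, whereas the source paper visits tasks in a fixed order. Our gradient estimate does not cover that order.
- The constant $c_0$ is not optimized. Condition (A2) excludes very small crowds, and it excludes strong class imbalance when the crowd is weak.
- Proposition 2(b) shows that, for $\nu\le1$, condition (A3) is necessary up to logarithms for locating the accuracies. It does not rule out fast mixing to an uninformative posterior with fewer tasks. We do not claim that (A3) is sharp for large $\nu$.
- Proposition 3 concerns a single round with a fixed payment scale. It does not address the source paper's reinforcement adjustment.

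## References

Anonymous. Incentivizing high quality crowdsourcing information using Bayesian inference and reinforcement learning. Manuscript.

Dominique Bakry and Michel Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

Anirban Dasgupta and Arpita Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *Proc. of WWW*, 2013.

A. Philip Dawid and Allan M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28, 1979.

Ronen Eldan, Frederic Koehler, and Ofer Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

David A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

Subhashis Ghosal, Jayanta K. Ghosh, and Aad W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28, 2000.

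Inge S. Helland. Central limit theorems for martingales with discrete or continuous time. *Scandinavian Journal of Statistics*, 9, 1982.

Zehong Hu, Yitao Liang, *et al.* Inference aided reinforcement learning for incentive mechanism design in crowdsourcing. arXiv:1806.00206, 2018.

Johan Jonasson. The mixing time of mean-field Gibbs-Ornstein-Uhlenbeck processes. arXiv:2610.08103, 2026.

Syamantak Kumar, Purnamrita Sarkar, Kevin Tian, and Yusong Zhu. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319, 2026.

David A. Levin, Malwina J. Luczak, and Yuval Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probability Theory and Related Fields*, 146, 2010.

Wenlong Mou, Nhat Ho, Martin J. Wainwright, Peter L. Bartlett, and Michael I. Jordan. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153, 2019.

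Vasyl Paliy and Youngtak Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.

Matthew Stephens. Dealing with label switching in mixture models. *Journal of the Royal Statistical Society B*, 62, 2000.

Christopher Tosh and Sanjoy Dasgupta. Lower bounds for the Gibbs sampler over mixtures of Gaussians. In *Proc. of ICML*, 2014.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yihong Wu and Harrison H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning*, 4, 2021.

Yuchen Zhang, Xi Chen, Dengyong Zhou, and Michael I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.
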